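# Valued Constraint Satisfaction under Congruency Constraints with Prime Power Moduli

Claude

*Autonomous unpublished manuscript*

## Abstract

A valued constraint satisfaction problem asks to minimise a sum of cost functions from a fixed finite language $\Gamma$ on a finite domain. Infinite costs express hard constraints. We add a constant number $k$ of global congruences modulo a constant $m$. For submodular functions and prime powers $m$, Nägele showed that such congruences can be handled in polynomial time.

We extend this to every tractable language that contains the constants. If $m$ is a prime power and $\Gamma$ contains the constants, the constrained problem is solvable in polynomial time when $\Gamma$ has a cyclic fractional polymorphism, and it is NP-hard otherwise. This is the same borderline as without congruences.

Our algorithm guesses the values of $O(km)$ variables, where the hidden constant depends on $\Gamma$ and is not explicit. It then searches the minimisers of the remaining problem by linear algebra. The correctness proof combines a threshold rounding, an Euler characteristic computation, and a decomposition of an arbitrary assignment into boundedly many well-behaved ones.

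# Chapter 1. Introduction

We first recall valued constraint satisfaction problems and their classification. We then review what is known about adding congruency constraints and state our results.

## 1.1 Unconstrained valued problems

**Definition 1.1 (Language, instance).** Let $A$ be a finite set of at least two *labels*.

(i) A *language* $\Gamma$ is a finite set of functions $A^q\to\mathbb Q\cup\{\infty\}$ of arbitrary arities $q$.

(ii) An instance of $\mathrm{VCSP}(\Gamma)$ is a function $f$ on $A^n$, given as a sum of functions from $\Gamma$ applied to tuples of variables. The task is to minimise $f$.

(iii) $\Gamma$ *contains the constants* if for each $a\in A$, it contains the unary function that is $0$ at $a$ and $\infty$ elsewhere.

An operation $t\colon A^s\to A$ with $s\ge2$ is *cyclic* if it is invariant under cyclic shifts of its arguments, and *symmetric* if it is invariant under all permutations. It is *idempotent* if $t(a,\dots,a)=a$ for all $a$. Operations act on tuples coordinatewise.

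**Definition 1.2 (Fractional polymorphism).** A *fractional operation* $\omega$ is a rational probability distribution on operations of one arity $s$. It is cyclic, symmetric or idempotent if all operations in its support are. It is a *fractional polymorphism* of $f$ if

$$\mathbb E_{t\sim\omega}\,f\big(t(x^1,\dots,x^s)\big)\le\frac1s\sum_{l=1}^s f(x^l)\qquad\text{for all }x^1,\dots,x^s. \tag{1.1}$$

It is a fractional polymorphism of $\Gamma$ if this holds for every $f\in\Gamma$.

For example, if $\omega$ is uniform on $\{\min,\max\}$ and $A=\{0,1\}$, then (1.1) describes submodular functions on lattice families. Other choices give bisubmodular functions, submodular functions on arbitrary finite lattices, Horn formulas and systems of linear equations.

**Theorem 1.3 (Kozik and Ochremiak [10]; Kolmogorov, Krokhin and Rolínek [9]; Bulatov [3]; Zhuk [16]).** *Let $\Gamma$ contain the constants. If $\Gamma$ has a cyclic fractional polymorphism, then $\mathrm{VCSP}(\Gamma)$ is solvable in polynomial time. Otherwise, it is NP-hard.*

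The constants force every fractional polymorphism to be idempotent. They also allow us to minimise with the values of some variables fixed.

## 1.2 Congruency constraints and prior results

Goemans and Ramakrishnan [7] minimise submodular functions over parity families by guessing one element inside and one outside an optimal set. Nägele's thesis [12], the starting point of this paper, extends this to *partial enumeration procedures*. It shows that guessing $k(m-1)$ elements on each side solves submodular minimisation under $k$ congruences modulo a prime power $m$. See also Nägele, Sudakov and Zenklusen [13].

Brakensiek, Gopi and Guruswami [2] study congruences for Boolean constraint satisfaction without costs. For prime power moduli, they show that each such problem is in RP or NP-complete, and they ask about larger domains. For every other modulus, they reduce 3-SAT with $N$ clauses to Horn formulas of size $2^{O(\sqrt N\log N)}$ with one congruence. Thus a positive result for all tractable languages can only be expected for prime powers.

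A related question is whether a rational polynomial of bounded degree vanishes on all solutions of an instance [5]. A recent preprint [17] settles its complexity. That result concerns characteristic zero and involves no costs.

The proof in [12] finds an intersection-closed family of sets that are all cheaper than the constrained optimum. This step does not carry over to general languages. Inequality (1.1) only says that *some* operation turns cheap assignments into a cheap assignment, and which one does so may change from tuple to tuple.

## 1.3 Our results

> **Congruency constrained VCSP, $\mathrm{CVCSP}(\Gamma,k,m)$**
>
> Let $f$ be an instance of $\mathrm{VCSP}(\Gamma)$ on $n$ variables. Let $w_{ji}\colon A\to\mathbb Z$ and $r_j\in\mathbb Z$ for $j\in[k]$ and $i\in[n]$. Minimise $f$ over
> $$\Big\{x\in A^n \;\Big|\; \forall j\in[k]:\ \sum_{i=1}^n w_{ji}(x_i)\equiv r_j \pmod m\Big\}.$$

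**Theorem 1.4.** *Let $\Gamma$ be a finite language containing the constants, let $m$ be a prime power, and let $k\ge1$. If $\Gamma$ has a cyclic fractional polymorphism, then $\mathrm{CVCSP}(\Gamma,k,m)$ can be solved deterministically in time $(n|A|)^{O_\Gamma(km)}$ times a polynomial in the input size. Otherwise, it is NP-hard.*

With enough congruences, languages without constants are classified as well.

**Corollary 1.5.** *Let $\Gamma$ be any finite language, and let $\Gamma_c$ be $\Gamma$ together with the constants. Fix a prime power $m$ and an integer $k$ with $k(m-1)\ge|A|$. Then $\mathrm{CVCSP}(\Gamma,k,m)$ is solvable in polynomial time if $\Gamma_c$ has a cyclic fractional polymorphism, and it is NP-hard otherwise.*

Both results come from a structural theorem. We write $x_I$ for the restriction of $x$ to a set $I$ of coordinates. A function $P$ with values in a field has *degree at most $r$* if $P(x)=\sum_I P_I(x_I)$, where $I$ runs over some non-empty sets of size at most $r$. We call these sets the *scopes* of $P$.

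**Theorem 1.6.** *For every idempotent cyclic fractional operation $\omega$ on $A$, there is an integer $b$ with the following property. Let $\omega$ be a fractional polymorphism of $f\colon A^n\to\mathbb Q\cup\{\infty\}$, and let $P$ have degree at most $r$ over some field. Let $x$ minimise $f$ over $\{y\mid P(y)\ne0\}$, with $f(x)<\infty$. Then there is a set $J$ with $|J|\le 3br$ such that $x$ minimises $f$ over $\{y\in A^n\mid y_J=x_J\}$.*

Our proof shows that $b$ exists, but gives no explicit bound on it.

## 1.4 Organisation of the paper

Chapter 2 presents the algorithm and deduces Theorem 1.4 and Corollary 1.5 from Theorem 1.6. Chapter 3 develops tools, in particular a threshold rounding for what we call rigid sets. Chapter 4 shows that for rigid sets, fixing $2r$ variables is enough. Chapter 5 reduces the general case to the rigid one. Chapter 6 concludes with an open problem.

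# Chapter 2. Partial enumeration procedures

In this chapter, we encode the congruences by a single function of low degree and describe the algorithm. For a set $X$ of tuples, $X_J$ denotes its projection to $J$, and $X_i=X_{\{i\}}$.

## 2.1 The procedure

The following lemma is a variant of the binomial transformation in [12].

**Lemma 2.1.** *Let $m$ be a power of a prime $p$. The indicator function $P\colon A^n\to\mathbb F_p$ of the assignments satisfying all $k$ congruences has degree at most $k(m-1)$.*

*Proof.* After adding constants to the weights, they are non-negative and the $j$-th congruence reads $W_j(x):=\sum_i w_{ji}(x_i)\equiv m-1 \pmod m$. By Lucas's theorem, $\binom{W_j(x)}{m-1}$ is $1$ modulo $p$ if this congruence holds, and $0$ otherwise. By Vandermonde's identity, it is a sum of terms that each depend on at most $m-1$ variables. Take the product over $j$. ∎

> **Algorithm 2.1: Partial enumeration procedure of order $d$**
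>
> 1. For all $J\subseteq[n]$ with $|J|\le d$ and all $a\in A^J$, minimise $f$ over $\{x\mid x_J=a\}$.
> 2. Whenever the minimum is finite, search the set of all minimisers for an assignment $x$ with $P(x)\neq0$.
> 3. Return a cheapest assignment found. If there is none, report that no solution of finite cost exists.

## 2.2 Searching among the minimisers

For submodular functions, step 2 only needs the minimal minimiser. In general, the minimisers may form the solution set of any tractable constraint satisfaction problem. We therefore compute their linear span. The analogous task over $\mathbb Q$ is solved in [17], and the witnesses in (a) below resemble the compact representations of Bulatov and Dalmau [4].

**Lemma 2.2.** *Let $O\subseteq A^n$ be non-empty and closed under an idempotent cyclic operation $t$ of arity $s$. Suppose that an oracle decides whether a partial assignment extends to an element of $O$. Let $P\colon A^n\to\mathbb F_p$ have degree at most $r$. With $(n|A|)^{O(rs)}$ oracle calls, field operations and evaluations of $P$, we can find $x\in O$ with $P(x)\ne0$ or conclude that there is none.*

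*Proof.* Replacing each $x$ by the list of all $r$-tuples of its entries, and $A$ by $A^r$, we may assume $r=1$. Let $e(x)\in(\mathbb F_p^A)^n$ be the vector whose $i$-th block is the unit vector of $x_i$. As $P(x)$ is linear in $e(x)$, it suffices to find $G\subseteq O$ such that $e(G)$ spans $W:=\operatorname{span}e(O)$. Let $T$ be the multilinear map that acts in each block as $t$ acts on unit vectors.

If $B\subseteq A$ is closed under $t$, an *ideal* of $B$ is a non-empty set $C\subseteq B$ with $t(C,B,\dots,B)\subseteq C$. Any two ideals intersect because $t$ is cyclic, so there is a least ideal. For $i\in[n]$ and $a\in O_i$, define a chain

$$O^0=\{x\in O\mid x_i=a\},\qquad O^l=\{x\in O^{l-1}\mid x_l=c_l\}\quad(l\in[n]),$$

where $c_l$ is chosen in the least ideal of $(O^{l-1})_l$. Using the oracle, we put the following elements into $G$:

(a) for each such chain, each $l$ and each $c\in(O^{l-1})_l$, an element $x\in O^{l-1}$ with $x_l=c$;

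(b) for each $J$ with $|J|\le2$, an extension of each tuple in $O_J$.

Let $U=\operatorname{span}e(G)$. As long as $t$ applied to elements of $G$ gives some $x$ with $e(x)\notin U$, we add $x$ to $G$. This happens at most $n|A|$ times, and afterwards $U$ is closed under $T$.

Assume that $U\ne W$. Let $J$ be a minimal set of blocks on which the projections $U'$ and $W'$ of these spaces differ. By (b), $J$ contains distinct elements $i,j,j'$. By minimality, for each block in $J$, every vector of $W'$ agrees outside this block with a vector of $U'$. In particular $W'=U'+N$, where $N$ consists of the vectors in $W'$ supported on block $i$.

*Claim: If $w_1,\dots,w_s\in W'$ and two of them lie in $N$, then $T(w_1,\dots,w_s)\in U'$.*

Replace one of the two by a vector of $U'$ that agrees with it outside block $j$, and the other by one that agrees with it outside block $j'$. Replace the remaining arguments by vectors of $U'$ with the same block $i$. Block $i$ of the result is unchanged, and all other blocks are zero before and after. This proves the claim.

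Fix $a\in O_i$, the chain for $(i,a)$, and some $z\in G\cap O^0$. Let $h(x)$ be the class of $e(x)_J$ in $W'/U'\cong N/(N\cap U')$. The map $v\mapsto T(v,e(z)_J,\dots,e(z)_J)$ preserves $N$ and $U'$, so it induces a linear map $L$ on this quotient.

For $x^1,\dots,x^s\in O^0$, choose $v_l\in N$ with $e(x^l)_J-v_l\in U'$. Apply $T$ to these differences and expand. The claim and cyclicity give

$$h\big(t(x^1,\dots,x^s)\big)=L\big(h(x^1)+\dots+h(x^s)\big).\tag{2.1}$$

With equal arguments we get $h(x)=sLh(x)$, so $h(x)\ne0$ implies $Lh(x)\neq0$.

The function $h$ vanishes on $G$, which contains the only element of $O^n$. Suppose that $h$ vanishes on $O^l$ but not on $O^{l-1}$. By (2.1) and (a), the set $\{x_l\mid x\in O^{l-1},\,h(x)\ne0\}$ is then an ideal of $(O^{l-1})_l$. It does not contain $c_l$, which is impossible. Hence $h$ vanishes on $O^0$. As $a$ was arbitrary, $U'=W'$, a contradiction. ∎

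## 2.3 Deducing the classification

*Proof of Theorem 1.4.* Hardness follows from Theorem 1.3 with trivial congruences.

Now let $\omega$ be a cyclic fractional polymorphism of $\Gamma$, and hence of $f$. Take $P$ from Lemma 2.1 and run Algorithm 2.1 with $d=3bk(m-1)$. By (1.1) and idempotence, each set of minimisers in step 2 is closed under the support of $\omega$. Theorem 1.3 provides the oracle for Lemma 2.2: fix further variables and check whether the minimum changes. This gives the running time. If a solution of finite cost exists, then by Theorem 1.6, one of the searched sets contains an optimal solution. The search in this set returns a solution of the same cost. ∎

*Proof of Corollary 1.5.* The positive part follows from Theorem 1.4 for $\Gamma_c$. For hardness, consider an instance of $\mathrm{VCSP}(\Gamma_c)$. We may assume that no variable is fixed to two different labels. Identify all variables fixed to the label $a$ with one variable $z_a$, and delete the constants. Split $A$ into at most $k$ groups of size at most $m-1$. For each group, require the number of its labels $a$ with $z_a\ne a$ to be $0$ modulo $m$. This enforces $z_a=a$ for all $a$. ∎

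The algorithm accesses $f$ only by minimising it with some variables fixed. It therefore also applies to submodular functions given by a value oracle, where it recovers the main results of [12] up to the constant in the exponent.

# Chapter 3. Tools for proving correctness

Section 3.1 introduces the functions that we work with. Section 3.2 shows that in a rigid set, minimisers can be selected consistently with all projections. Section 3.3 turns this selection into a rounding.

## 3.1 Closed sets and convex functions

We now allow each coordinate $i$ to have its own finite label set $A_i$. An operation is a family $t=(t_i)$ of operations $t_i\colon A_i^s\to A_i$, and the notions of Section 1.1 are understood in every coordinate.

Fix an idempotent cyclic fractional operation $\omega$. A non-empty set $X\subseteq\prod_iA_i$ is *closed* if it is preserved by the support of $\omega$. A function $g\colon X\to\mathbb R$ is *convex* if it satisfies (1.1) on $X$. These functions form a rational polyhedral cone $\mathcal C(X)$. The following facts are immediate from (1.1).

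- Projections of closed sets are closed, and so are sets of minimisers of convex functions.
- Convexity is preserved by restricting to a closed subset and by pulling back from $X_J$ to $X$.
- If $g\in\mathcal C(X)$, then the *partial minimum* $g_J(a)=\min\{g(x)\mid x\in X,\ x_J=a\}$ belongs to $\mathcal C(X_J)$.

**Theorem 3.1 (Kolmogorov, Krokhin and Rolínek [9]).** *Let $X$ be closed. For every $q\ge2$, there is a symmetric fractional operation $\omega_q$ of arity $q$ on $\prod_iX_i$ such that $X$ is closed under $\omega_q$ and every function in $\mathcal C(X)$ is convex with respect to $\omega_q$.*

In [9], it is shown that a block-finite language with a cyclic fractional polymorphism has symmetric ones of all arities. Theorem 3.1 is this result for the language on the disjoint union of the $X_i$ that consists of the relation $X$, equality, and rational generators of $\mathcal C(X)$. The unary maps required for block-finiteness send each $X_i$ to $x_i$, for some $x\in X$. The operations of $\omega$ are extended by a fixed value on arguments from different blocks.

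We also use Tucker's theorem on strict complementarity in the following form.

**Lemma 3.2 (Tucker [15]).** *Let $\mathcal G$ be a rational polyhedral cone of functions on a finite set $Z$, and let $z\in Z$. There are $\Phi\in\mathcal G$ and a rational distribution $\xi$ on $Z$ such that $z\in\operatorname{supp}\xi=\arg\min\Phi$ and $\mathbb E_\xi\,g\le g(z)$ for all $g\in\mathcal G$.*

**Definition 3.3.** A closed set $X$ is *rigid* if for every $i$, each label in $X_i$ is the unique minimiser of a convex function on $X_i$.

Closed subsets and projections of rigid sets are rigid. Summing over coordinates shows that each element of a rigid set is the unique minimiser of a convex function.

## 3.2 Canonical minimisers

**Lemma 3.4.** *Let $X$ be rigid. For every set $\sigma$ of minimisers of a convex function on a projection $X_J$, one can choose $\kappa(\sigma)\in\sigma$ such that $\kappa(\sigma)_I=\kappa(\sigma_I)$ for all non-empty $I\subseteq J$.*

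The case distinction in the proof is modelled on the theory of absorption and strong subalgebras [1, 16].

*Proof.* Regard the $X_i$ as algebras whose operations are those in the supports of all $\omega_q$. These operations are idempotent by rigidity. Let $\mathcal V$ consist of all algebras obtained from the $X_i$ by finite products, subalgebras and quotients. It contains all the sets $\sigma$.

In this proof, convexity refers to $\omega_2$. Every element of an algebra in $\mathcal V$ is the unique minimiser of a convex function: use sums for products, restrictions for subalgebras, and minima over classes for quotients.

A *reduction* assigns to each $C\in\mathcal V$ a non-empty subalgebra $\mathsf r(C)$ such that every surjective homomorphism $C\to C'$ maps $\mathsf r(C)$ onto $\mathsf r(C')$. Compositions of reductions are reductions. It suffices to find, for each $B\in\mathcal V$ with $|B|>1$, a reduction with $\mathsf r(B)\ne B$. A composition of these then shrinks each of the finitely many sets $\sigma$ to a single element $\kappa(\sigma)$.

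For $t\in\operatorname{supp}\omega_2$, let $\mathsf r_t(C)$ be the subalgebra generated by the least ideal of $C$ with respect to $t$. This is a reduction, because images and preimages of ideals under surjective homomorphisms are ideals. So we may assume $\mathsf r_t(B)=B$ for all $t$. Let $S$ be a simple quotient of $B$ with $|S|>1$. Then $\mathsf r_t(S)=S$ for all $t$.

In the first three claims, $C\in\mathcal V$, and $\Theta$ is a subalgebra of $C\times S$ that projects onto both factors. Its fibres $\Theta(c)\subseteq S$ are subalgebras.

*Claim 1: If one fibre of $\Theta$ equals $S$, then all do.*

Let $Z=\{c\mid\Theta(c)=S\}$, and suppose $Z\ne C$. Take a convex function $g$ on $C$ whose unique minimiser is outside $Z$, and let $z$ minimise $g$ over $Z$. Among the elements $c$ with $g(c)<g(z)$, choose one with a largest fibre. Some $t\in\operatorname{supp}\omega_2$ satisfies $g(t(c,z))<g(z)$, and
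$$\Theta(t(c,z))\supseteq t(\Theta(c),S)\supseteq\Theta(c).$$
Equality holds by the choice of $c$. Thus $\Theta(c)$ is an ideal and a subalgebra, so it contains $\mathsf r_t(S)=S$. This contradicts $c\notin Z$.

*Claim 2: If any two elements of $S$ lie in a common fibre, then $\Theta=C\times S$.*

Let $M\subseteq S$ be maximal such that for every $y\in S$, the set $M\cup\{y\}$ lies in a fibre. Then $M\ne\emptyset$. The pairs $(y,y')$ for which $M\cup\{y,y'\}$ lies in a fibre form a reflexive subalgebra of $S\times S$. Its fibre at any element of $M$ is $S$, so it equals $S\times S$ by Claim 1. Maximality gives $M=S$, and Claim 1 applies to $\Theta$.

*Claim 3: Either $\Theta=C\times S$, or $\Theta$ is the graph of a homomorphism $C\to S$.*

The pairs of elements that lie in a common fibre form a reflexive symmetric subalgebra $\Lambda$ of $S\times S$. If it is equality, then $\Theta$ is a graph. Otherwise, simplicity of $S$ implies that some relational power $\Lambda^{2^j}$ equals $S\times S$. Repeated use of Claim 2 gives $\Lambda=S\times S$, and then $\Theta=C\times S$.

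*Claim 4: For $C_1,C_2\in\mathcal V$, a surjective homomorphism $h\colon C_1\times C_2\to S$ depends on only one argument.*

Suppose not. Apply Claim 3 to the relations $\{(c_j,h(c_1,c_2))\}$ for $j=1,2$. It shows that $h$ remains surjective when either argument is fixed. Let $g$ be a non-constant convex function on $S$, minimised at $y$ and maximised at $y'$. Choose elements with
$$h(c_1,c_2)=y,\qquad h(c_1',c_2)=h(c_1,c_2')=y'.$$
Every $t\in\operatorname{supp}\omega_2$ is commutative, so $t(y,h(c_1',c_2'))=t(y',y')=y'$. This contradicts convexity of $g$.

Now apply a symmetric operation of arity $|S|$ to a list of all elements of $S$. The result $y^*$ is fixed by every automorphism of $S$. Define
$$\mathsf r(C)=\{c\in C\mid \pi(c)=y^*\text{ for all surjective homomorphisms }\pi\colon C\to S\}.$$
Clearly $\mathsf r(B)\ne B$, and a surjective homomorphism $\psi\colon C\to C'$ maps $\mathsf r(C)$ into $\mathsf r(C')$.

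Let $\pi_1,\dots,\pi_j$ represent, up to automorphisms of $S$, the surjective homomorphisms $C\to S$ that do not factor through $\psi$. By induction on $l$, the map $(\psi,\pi_1,\dots,\pi_l)$ is onto $C'\times S^l$. Indeed, Claims 3 and 4 would otherwise show that $\pi_l$ factors through $\psi$ or through an earlier representative. Thus $\psi$ maps $\mathsf r(C)$ onto $\mathsf r(C')$. Taking $|C'|=1$ shows that $\mathsf r(C)\ne\emptyset$, so $\mathsf r$ is a reduction. ∎

## 3.3 Cells and threshold rounding

Let $X$ be rigid and let $L$ be the span of $\mathcal C(X)$. We identify $x\in X$ with the functional $g\mapsto g(x)$ in the dual space $L^*$, and define the polyhedron
$$Q(X)=\operatorname{conv}X+\{v\in L^*\mid v(g)\ge0\text{ for all }g\in\mathcal C(X)\}.$$
The linear functions that are bounded below on $Q(X)$ are exactly those in $\mathcal C(X)$. Such a function is minimised on a bounded face exactly if it is an interior point of $\mathcal C(X)$ in $L$.

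A *cell* of $X$ is the set of minimisers in $X$ of such an interior function. By rigidity, every element of $X$ is a vertex of $Q(X)$. Hence the cells are the vertex sets of the bounded faces. For a cell $\sigma$, we write $\dim\sigma$ and $\sigma^\circ$ for the dimension and the relative interior of $\operatorname{conv}\sigma$.

Pulling back functions extends the projection $x\mapsto x_J$ to a linear map $z\mapsto z_J$ between the dual spaces.

**Lemma 3.5.** *If $\sigma$ is a cell of $X$, then $\sigma_J$ is a cell of $X_J$, and $\sigma^\circ$ projects onto $(\sigma_J)^\circ$.*

*Proof.* Let $\sigma=\arg\min g$ with $g$ interior, and let $h$ be interior in $\mathcal C(X_J)$. For small $\varepsilon>0$, the function $g-\varepsilon h$ is convex on $X$. So $g_J=(g-\varepsilon h)_J+\varepsilon h$ is interior, and its set of minimisers is $\sigma_J$. The second statement holds for every linear image of a polytope. ∎

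For $z\in\sigma^\circ$, we define a step function $\rho_z\colon[0,1)\to\sigma$ by induction on $\dim\sigma$. Let $v=\kappa(\sigma)$. If $\sigma=\{v\}$, then $\rho_z$ is constant. Otherwise, the ray from $v$ through $z$ leaves $\operatorname{conv}\sigma$ at a point $z'$, and
$$z=\alpha v+(1-\alpha)z'\qquad\text{with }0<\alpha<1.$$
The point $z'$ lies in the relative interior of a smaller cell, which does not contain $v$. Let $\rho_z$ equal $v$ on $[0,\alpha)$ and a rescaled copy of $\rho_{z'}$ on $[\alpha,1)$. The mean of $\rho_z$ is $z$.

This construction follows a pulling triangulation. It plays the role that threshold rounding plays for the Lovász extension.

**Lemma 3.6.** *We have $\rho_z(\eta)_J=\rho_{z_J}(\eta)$ for all $\eta\in[0,1)$ and all non-empty $J$.*

*Proof.* We use induction on $\dim\sigma$. If $|\sigma_J|=1$, both sides are the same constant. Otherwise, Lemmas 3.4 and 3.5 show that the construction of $\rho_{z_J}$ uses the ray from $v_J$ through $z_J$. The point $z'_J$ lies on this ray. It is either the exit point, or it lies in $(\sigma_J)^\circ$ and defines the same ray. In both cases, $\rho_{z_J}$ equals $v_J$ on $[0,\alpha)$ and a rescaled copy of $\rho_{z'_J}$ afterwards. Apply the induction hypothesis to $z'$. ∎

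# Chapter 4. Correctness on rigid sets

In this chapter, we show that on a rigid set it is enough to fix the variables in two scopes. An Euler characteristic takes the place of the inclusion-exclusion argument in [12].

**Definition 4.1.** An element $u$ of a closed set $X$ is *regular in $X$* if the following holds. Let $f\in\mathcal C(X)$, and let $P=\sum_IP_I$ be a function with values in a field such that $P(u)\ne0$, but $P(y)=0$ for all $y\in X$ with $f(y)<f(u)$. Then there is a union $J$ of at most two scopes such that $u$ minimises $f$ over $\{y\in X\mid y_J=u_J\}$.

**Theorem 4.2.** *Every element of a rigid set is regular.*

We use the additive Euler characteristic $\chi$ of semialgebraic sets [6, Chapter 4]. It equals $(-1)^d$ on non-empty relatively open convex sets of dimension $d$, and $1$ on non-empty polytopes. If all fibres of a semialgebraic surjection $E\to E'$ have characteristic $c$, then $\chi(E)=c\,\chi(E')$.

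*Proof of Theorem 4.2.* Let $X$ be rigid, and let $u,f,P$ be as in Definition 4.1. Assume that for every union $J$ of at most two scopes, some $y\in X$ satisfies $y_J=u_J$ and $f(y)<f(u)$. Let
$$\mathcal S=\{\sigma\text{ a cell}\mid u\in\sigma,\text{ and }f(y)<f(u)\text{ for all }y\in\sigma\setminus\{u\}\}.$$

*Step 1: If $J$ is such a union and $H(\sigma)$ depends only on $\sigma_J$, then $\sum_{\sigma\in\mathcal S}(-1)^{\dim\sigma}H(\sigma)=0$.*

Let $\tau$ be a cell of $X_J$ containing $u_J$. Pull back a convex function whose minimisers are $\tau$. It defines a face $F$ of $Q(X)$ with $F\cap X=\{y\in X\mid y_J\in\tau\}$. This face contains $u$ and a point cheaper than $u$. So $f-f(u)$ is negative somewhere on the vertex figure $\Pi$ of $F$ at $u$.

For small $\delta>0$, the set $\Pi\cap\{f\le f(u)-\delta\}$ is a non-empty polytope and has characteristic $1$. Partition it by the open faces of $\Pi$. A face cut by the hyperplane $f=f(u)-\delta$ contributes $0$. Hence the sum of $(-1)^{\dim}$ over the non-empty faces of $\Pi$ on which $f<f(u)$ equals $1$.

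These faces correspond, with dimension shifted by one, to the faces of $F$ of positive dimension on which $u$ is the unique maximiser of $f$. The latter are bounded, because $f$ is bounded below. Including the cell $\{u\}$, we obtain
$$\sum_{\sigma\in\mathcal S,\ \sigma_J\subseteq\tau}(-1)^{\dim\sigma}=0.$$
By Lemma 3.5, each $\sigma_J$ is itself a cell containing $u_J$. Induction on $|\tau|$ gives the same identity with the condition $\sigma_J=\tau$. This proves step 1.

*Step 2: There are integers $c_\sigma(y)$, for all cells $\sigma$ of projections of $X$ and all $y\in\sigma$, such that*

(i) $c_{\{y\}}(y)=1$;

(ii) $c_\sigma(\kappa(\sigma))=0$ if $|\sigma|>1$;

(iii) $\sum_{y\in\sigma:\ y_I=a}c_\sigma(y)=c_{\sigma_I}(a)$ for all non-empty $I$ and $a\in\sigma_I$.

Let $\operatorname{last}(z)$ be the value of $\rho_z$ close to $1$. This is a semialgebraic function of $z$. Put
$$c_\sigma(y)=(-1)^{\dim\sigma}\,\chi\big(\{z\in\sigma^\circ\mid\operatorname{last}(z)=y\}\big).$$
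Properties (i) and (ii) follow from the construction of $\rho_z$. By Lemma 3.6, the set $\{z\in\sigma^\circ\mid\operatorname{last}(z)_I=a\}$ is the preimage of $\{z'\in(\sigma_I)^\circ\mid\operatorname{last}(z')=a\}$. All fibres of $\sigma^\circ\to(\sigma_I)^\circ$ are relatively open convex sets of dimension $\dim\sigma-\dim\sigma_I$. This gives (iii).

*Step 3: A contradiction.* Define
$$H(\sigma)=P(\kappa(\sigma))\cdot\sum_{y\in\sigma}c_\sigma(y)P(y).$$
By Lemma 3.4 and (iii), $H$ is a sum of functions that each depend only on $\sigma_{I\cup I'}$ for two scopes $I,I'$. By step 1, its alternating sum over $\mathcal S$ is $0$.

On the other hand, let $\sigma\in\mathcal S$ with $|\sigma|>1$. Then $P$ vanishes on $\sigma\setminus\{u\}$. If $\kappa(\sigma)\ne u$, the first factor of $H(\sigma)$ is zero. If $\kappa(\sigma)=u$, the second factor is zero by (ii). So the alternating sum equals $H(\{u\})=P(u)^2\ne0$. ∎

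# Chapter 5. Correctness in general

Closed sets need not be rigid. For linear equations, all convex functions are constant, and for Horn formulas, they are all monotone. In this chapter, we show that every assignment nevertheless dominates a mixture of boundedly many regular ones. We then deduce Theorem 1.6.

Throughout, $\omega$ is a fixed idempotent cyclic fractional operation on $A$, acting in the same way in all coordinates, and $R\subseteq A^V$ is closed. An object has *bounded type* if it belongs to a finite set that depends only on $A$ and $\omega$.

## 5.1 Contractions

Let $\mathcal P$ consist of the families $\varphi=(\varphi_i)$ of maps $\varphi_i\colon R_i\to R_i$ with $\varphi(R)\subseteq R$. It is a monoid under composition and contains the constant maps to elements of $R$. It is also a closed set, with coordinates $(i,a)$ for $a\in R_i$.

A *contraction* is a distribution $\zeta$ on $\mathcal P$ such that
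$$\mathbb E_{\varphi\sim\zeta}\,g(\varphi(x))\le g(x)\qquad\text{for all }g\in\mathcal C(R),\ x\in R.$$
Its *matrix at $i$* has the entries $\Pr[\varphi_i(a)=a']$. Contractions form a rational polytope that is closed under composition. In particular, the Cesàro limit $\zeta^\infty$ of the powers of $\zeta$ is a contraction.

A contraction defines Markov chains on $R$ and on each $R_i$. Convex functions do not increase in expectation along these chains, so they are constant on every recurrent class.

Call two labels in $R_i$ *equivalent* if every function in $\mathcal C(R_i)$ takes the same value on both. Call a label *stable* if it minimises a function in $\mathcal C(R_i)$ all of whose minimisers are equivalent. Every map in the support of a contraction sends a stable label to an equivalent one.

**Lemma 5.1.** *There is a contraction that maps all labels to stable labels and whose matrices are rational and of bounded type.*

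*Proof.* Let $F$ be the set of operations on $A$ of arity $|A|+1$ that are generated from the projections by the support of $\omega$. It is a closed set with coordinates $A^{|A|+1}$. Apply Lemma 3.2 to $\mathcal C(F)$ and the first projection. This gives $\Phi$ and $\xi$, both independent of $R$.

For $y\in R^{|A|}$, let $\zeta_y$ be the distribution of the map $x\mapsto\psi(x,y)$ with $\psi\sim\xi$. This is a contraction, because $\psi\mapsto g(\psi(x,y))$ is convex on $F$ for every $g\in\mathcal C(R)$. Its matrices have bounded type. List these contractions as $\zeta_1,\zeta_2,\dots$, and let $\zeta_\varepsilon$ be their mixture with weights proportional to $\varepsilon^{|A|^l}$ for $l=1,2,\dots$. We take a limit point of $\zeta_\varepsilon^\infty$ as $\varepsilon\to0$.

*Step 1: All images are stable.* The recurrent labels of $\zeta_\varepsilon$ do not depend on $\varepsilon>0$, and all images are among them. Let $a\in R_i$ be recurrent. Choose $y$ such that its $i$-th entries $y_i\in A^{|A|}$ list all of $R_i$. The partial minimum of $\Phi$ at the coordinate $(a,y_i)$ is a convex function on $R_i$. Its minimisers are the labels $\psi(a,y_i)$ with $\psi\in\operatorname{supp}\xi$. They include $a$ and lie in its recurrent class. Hence $a$ is stable.

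*Step 2: The matrices have bounded type.* Fix $i$. Let $M_1,\dots,M_h$ be the distinct matrices at $i$ of $\zeta_1,\zeta_2,\dots$, in order of first occurrence. This list has bounded type. If $M_j$ first occurs at position $l_j$, its total unnormalised weight is
$$\gamma_j=(1+o(1))\,\varepsilon^{|A|^{l_j}}.$$

We use the Markov chain tree theorem [11]. Consider the spanning in-forests of the transition graph with the largest possible number of arcs, each weighted by the product of its transition probabilities. The $(a,a')$-entry of the Cesàro limit is the fraction of the total weight carried by forests in which $a$ has the root $a'$.

Each entry is therefore a quotient of two homogeneous polynomials in $\gamma_1,\dots,\gamma_h$ of the same degree, which is less than $|A|$. They have non-negative rational coefficients determined by $M_1,\dots,M_h$, and every monomial of the numerator occurs in the denominator.

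The monomial $\prod_j\gamma_j^{e_j}$ has order $\sum_je_j|A|^{l_j}$ in $\varepsilon$. As all $e_j<|A|$, these orders compare as the vectors $(e_h,\dots,e_1)$ do lexicographically. So one monomial of the denominator dominates, and the limit is the ratio of its two coefficients. This ratio depends only on $M_1,\dots,M_h$. ∎

The next lemma adapts the construction of cores of valued languages [10, 14].

**Lemma 5.2.** *There are sets $B_i\subseteq R_i$ and a rational contraction $\beta$ with the following properties.*

(i) *Each $a\in B_i$ minimises a function in $\mathcal C(R_i)$ that has no other minimiser in $B_i$.*

(ii) *Every map in the support of $\beta$ sends $R_i$ into $B_i$ and fixes $B_i$ pointwise.*

(iii) *The matrices of $\beta$ have bounded type.*

*Proof.* Apply Lemma 3.2 to the identity in $\mathcal P$ and the cone generated by the functions $\varphi\mapsto g(\varphi(x))$, where $g\in\mathcal C(R)$ and $x\in R$. We get a function $\Phi$ in this cone and a contraction $\zeta$ with support $\mathcal M=\arg\min\Phi$. Every contraction is supported in $\mathcal M$, so $\mathcal M$ is a monoid.

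Choose $\pi\in\mathcal M$ minimising $\sum_i|\pi_i(R_i)|$. Passing to a power, we may assume $\pi\pi=\pi$. Let $B_i=\pi_i(R_i)$. By minimality, $\pi\mathcal M\pi$ acts on the disjoint union of the $B_i$ as a group of permutations. Let $\gamma^1,\dots,\gamma^q$ be its elements.

Suppose $q\ge2$, and let $t$ be in the support of the fractional operation $\omega_q$ that Theorem 3.1 gives for $R$. The function $\Phi$ is convex with respect to $\omega_q$, so $\varphi=t(\gamma^1,\dots,\gamma^q)$ belongs to $\mathcal M$. By symmetry, $\varphi$ is constant on each orbit of the group. Then $\varphi\pi$ has a smaller image than $\pi$, a contradiction. Hence
$$\pi_i(\varphi_i(a))=a\qquad\text{for all }\varphi\in\mathcal M,\ a\in B_i.\tag{5.1}$$

For $a\in B_i$, the partial minimum of $\Phi$ at the coordinate $(i,a)$ is a convex function on $R_i$. Its minimisers are the labels $\varphi_i(a)$ with $\varphi\in\mathcal M$. By (5.1), the only one in $B_i$ is $a$. This proves (i). In particular, distinct labels in $B_i$ are not equivalent.

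The contraction $\zeta^\infty$ maps $R$ to recurrent states of $\zeta$, and applying $\pi$ does not leave a recurrent class. So $\zeta^\infty$ followed by $\pi$ is a contraction. It sends each stable label to the unique equivalent label in $B_i$.

Let $\beta$ be the contraction of Lemma 5.1 followed by this one. Its matrix at $i$ is rational and is determined by $R_i$, $B_i$ and the matrix from Lemma 5.1, which gives (iii). The contractions with these matrices form a non-empty rational polytope, so we may take $\beta$ rational. Its maps send $R_i$ into $B_i$, and they fix $B_i$ by (i). ∎

## 5.2 A decomposition into regular elements

**Theorem 5.3.** *There is an integer $b$, depending only on $A$ and $\omega$, with the following property. For every closed $R\subseteq A^V$ and every $x\in R$, there is a distribution $\nu$ on at most $b$ regular elements of $R$ such that $\mathbb E_\nu\,g\le g(x)$ for all $g\in\mathcal C(R)$.*

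*Proof.* Take $B_i$ and $\beta$ from Lemma 5.2, and let $X=R\cap\prod_iB_i$. Let $\omega'$ be the distribution of $\varphi\circ t$, for independent $\varphi\sim\beta$ and $t\sim\omega$. This is an idempotent cyclic fractional operation on $\prod_iB_i$. The set $X$ is closed and rigid with respect to $\omega'$, and every function in $\mathcal C(R)$ restricts to an $\omega'$-convex function on $X$.

*Step 1: Every $u\in X$ is regular in $R$.* Given $f\in\mathcal C(R)$ and $P$, take the set $J$ provided by Theorem 4.2 for $X$ and $\omega'$. Let $y\in R$ with $y_J=u_J$. Some $\varphi\in\operatorname{supp}\beta$ satisfies $f(\varphi(y))\le f(y)$. We have $\varphi(y)\in X$ and $\varphi(y)_J=u_J$. Hence $f(y)\ge f(u)$.

*Step 2: Moving into a cell.* For a distribution $\mu$ on $X$, define $D\mu$ as follows. With probability $1/2$, sample from $\mu$. Otherwise, apply an operation drawn from $\omega'$ to independent samples from $\mu$. The map $D$ is continuous and does not increase the mean of any $\omega'$-convex function. The $i$-th marginal of $D\mu$ is determined by that of $\mu$ and the matrix of $\beta$ at $i$.

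Fix, once and for all, an idempotent ultrafilter $\mathcal U$ on the additive semigroup of positive integers [8]. It is non-principal. Let $\mu_0$ be the distribution of $\varphi(x)$ for $\varphi\sim\beta$, and put
$$\mu=\lim_{j\to\mathcal U}D^j\mu_0.$$
Then $\mathbb E_\mu\,g\le g(x)$ for all $g\in\mathcal C(R)$. The $i$-th marginal of $\mu$ is determined by $x_i$ and the matrix of $\beta$ at $i$, so it has bounded type. Idempotence of $\mathcal U$ and continuity of $D$ give
$$\lim_{j\to\mathcal U}D^j\mu=\mu.\tag{5.2}$$

Let $Y$ be the smallest $\omega'$-closed set containing the support of $\mu$. For large $j$, the support of $D^j\mu$ is $Y$. If $g$ is $\omega'$-convex on $Y$, its mean under $D^j\mu$ is non-increasing in $j$, and hence constant by (5.2). So $g$ satisfies all inequalities (1.1) on $Y$ with equality. Thus the $\omega'$-convex functions on $Y$ form a linear space, and the rigid set $Y$ is a cell of itself.

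*Step 3: Rounding.* Apply Section 3.3 to $Y$ and $\omega'$. Let $z\in\operatorname{conv}Y$ be the barycentre of $\mu$, and let $\nu$ be the distribution of $\rho_z(\eta)$ for uniform $\eta\in[0,1)$. It has the same barycentre, so $\mathbb E_\nu\,g=\mathbb E_\mu\,g\le g(x)$ for all $g\in\mathcal C(R)$. By step 1, it is supported on regular elements.

By Lemma 3.6, the $i$-th coordinate of $\rho_z$ is $\rho_{z_i}$. This step function is determined by four objects: the set $Y_i$, its cone of $\omega'$-convex functions, the values of $\kappa$ on its cells, and the $i$-th marginal of $\mu$. The cone is determined by $Y_i$ and the matrix of $\beta$ at $i$, so all four have bounded type.

Consequently, all jumps of $\rho_z$ lie in a finite subset of $[0,1)$ that depends only on $A$ and $\omega$. Let $b$ be the size of this subset plus one. ∎

## 5.3 Completing the proof

Theorem 5.3 alone is not enough, because $P$ may vanish on the regular elements that it provides. We therefore apply it to many overlapping copies of the instance at once, and then use inclusion-exclusion over the copies.

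*Proof of Theorem 1.6.* Let $b$ be as in Theorem 5.3 and put $\theta=f(x)$. Assume for contradiction that

$$\text{for every }J\text{ with }|J|\le3br,\text{ some }y\text{ satisfies }y_J=x_J\text{ and }f(y)<\theta.\tag{5.3}$$

Let $\mathcal I$ be the family of non-empty subsets of $[n]$ of size at most $br$. For $S\subseteq\mathcal I$ and $i\in[n]$, put $S(i)=\{I\in S\mid i\notin I\}$. Let $V$ be the set of all pairs $(i,S(i))$. For $z\in A^V$, define the *copy* $z^S\in A^n$ by $z^S_i=z_{(i,S(i))}$. The set
$$R=\{z\in A^V\mid z^\emptyset=x,\text{ and }f(z^S)<\infty\text{ for all }S\subseteq\mathcal I\}$$
is closed. It contains the element $\bar x$ all of whose copies equal $x$. Each function $z\mapsto f(z^S)$ is convex on $R$.

Apply Theorem 5.3 to $\bar x$. Let $\nu$ be the resulting distribution and let $U$ be its support, so $|U|\le b$.

*Claim: For every $S\neq\emptyset$, some $u\in U$ satisfies $P(u^S)=0$.*

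Suppose not. By optimality of $x$, we have $f(u^S)\ge\theta$ for all $u\in U$. The mean of these values under $\nu$ is at most $\theta$, so they all equal $\theta$.

Apply regularity of each $u\in U$ to the functions $z\mapsto f(z^S)$ and $z\mapsto P(z^S)$, and take the union of the resulting sets of coordinates. We obtain $J\subseteq[n]$ with $|J|\le2br$ such that the convex function
$$g(z)=\min\{f(v^S)\mid v\in R,\ (v^S)_J=(z^S)_J\}$$
equals $\theta$ on $U$. Hence $g(\bar x)\ge\theta$.

Now pick $I\in S$. By (5.3), some $y$ agrees with $x$ on $I\cup J$ and has $f(y)<\theta$. Define $v\in A^V$ by $v_{(i,T)}=y_i$ if $I\in T$, and $v_{(i,T)}=x_i$ otherwise. As $y_I=x_I$, a copy $v^{S'}$ equals $y$ if $I\in S'$, and it equals $x$ otherwise. Thus $v\in R$ and $g(\bar x)\le f(y)<\theta$. This contradiction proves the claim.

By the claim,
$$\sum_{S\subseteq\mathcal I}(-1)^{|S|}\prod_{u\in U}P(u^S)=P(x)^{|U|}\ne0.\tag{5.4}$$

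Expand the product according to the scopes of $P$. Each resulting term depends only on the entries $u^S_i$ with $u\in U$ and $i\in I$, for some $I\in\mathcal I$. For $i\in I$, the set $S(i)$ does not change when $I$ is added to or removed from $S$. So the contributions of this term cancel in pairs, and the sum in (5.4) is zero. This contradiction proves the theorem. ∎

# Chapter 6. Conclusion

For finite valued languages that contain the constants, a constant number of congruences modulo a fixed prime power does not move the boundary between polynomial time and NP-hardness. The partial enumeration procedure of [12] works throughout the tractable side, once the minimal minimiser is replaced by a spanning set of minimisers.

When the assignments of finite cost form a rigid set, Theorem 4.2 shows that fixing $2k(m-1)$ variables is enough. This is the number of elements that [12] guesses for submodular functions. In general, our bound contains the factor $b$, and we do not know whether any dependence on the language is necessary.

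**Open Problem.** Let $\Gamma$ contain the constants and have a cyclic fractional polymorphism, and let $m$ be a prime power. Does Algorithm 2.1 with $d=2k(m-1)$ solve $\mathrm{CVCSP}(\Gamma,k,m)$?
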